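# A Short Convergence Proof for Decomposition Training of Regularized RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzzi, Grippo, and Sciandrone (2001) train a radial basis function network by alternating a least-squares computation of the weights with line searches on the individual centers. For a regularized least-squares error and a continuously differentiable basis function, they prove that the iterates have limit points, that the distance between successive iterates tends to zero, and that all limit points are stationary. We give a short, self-contained proof under the same assumptions. Most of the original work goes into a line search that starts from an arbitrary step and may expand or contract it. We replace that analysis by the monotonicity of one function of one variable. The convergence results for their two-block algorithms are also recovered.

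## 1 Introduction

A generalized radial basis function (RBF) network with $M$ hidden units assigns to an input $x\in\mathbb R^n$ the output

$$\sum_{i=1}^M w_i\,\phi(\|x-c_i\|^2),$$

with weights $w_i\in\mathbb R$ and centers $c_i\in\mathbb R^n$. Fitting the weights alone is a linear least-squares problem, while fitting the centers as well (Poggio & Girosi, 1990) is in general nonconvex. It is therefore natural to update one block of variables at a time. With three or more blocks, however, even exact block minimization can cycle near nonstationary points (Powell, 1973).

Building on Grippo and Sciandrone (1999, 2000), Buzzi, Grippo, and Sciandrone (2001), hereafter BGS, proposed a scheme with $M+1$ blocks whose limit points are all stationary. Their analysis has two parts. The first (their proposition 3) derives convergence from a condition on the line search. That condition contains the analytic difficulty, since it postulates that steps and partial gradients vanish when the decrease of the error does. The second and much longer part (their propositions 4 and 5) verifies the condition for their line search, called LS. It uses two arguments by contradiction for termination and a classification into four exit cases. It then introduces three sequences of mean value points and passes to the limit case by case.

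Related schemes have been developed for multilayer networks (Grippo, Manno, & Sciandrone, 2016; Palagi & Seccia, 2020) and for constrained problems (Bonettini, Prato, & Rebegoldi, 2015). The last two works use Armijo backtracking from a fixed initial step, so they do not cover LS, whose initial step may be arbitrarily small or large. Many other analyses of block methods require Lipschitz-type conditions on the gradient (see Beck & Tetruashvili, 2013, and the overview in Seraghiti, 2026), which are not available here. Brilli, Kimiaei, Liuzzi, and Lucidi (2023) treat derivative-free searches with expansions similar to those of LS. They assume a Lipschitz gradient and also apply the mean value theorem to each exit case.

Our proof rests on the following observation. Let $E$ be the error, $d$ the search direction at a point $y$, and $\gamma^u$ the larger of the two decrease parameters of LS. On any interval $[0,T]$ where

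$$\alpha\mapsto E(y+\alpha d)+\gamma^u\alpha^2\|d\|^2$$

is strictly decreasing, *every* test that LS makes on function values succeeds. Near a point where the partial gradient is nonzero, one $T>0$ serves for all $y$, by continuity. Hence LS stops, and it cannot return a small step there. This single argument replaces the termination proofs, the mean value points, and the separate passages to the limit.

Several ingredients are borrowed. Making progress locally uniform near a nonstationary point is the way Polak (1971) treats the rule of Armijo (1966). Absorbing an acceptance threshold into an auxiliary function is a familiar device (e.g., Moré & Thuente, 1994). The quadratic acceptance rule goes back to De Leone, Gaudioso, and Grippo (1984). The algorithms are those of BGS, and our passage from the line search condition to convergence is a shortened, direct version of theirs. What we add is the treatment of all the tests of LS at once, which reduces the whole proof to a few paragraphs. No external convergence result is used.

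Section 2 fixes the notation and isolates the effect of the weight update. Section 3 states the results for two blocks, and section 4 states the main result. Section 5 concludes. The proofs for the training algorithms are in appendixes A and B, and the line search is defined and analyzed in appendix C.

## 2 Problem Formulation and Notation

Let $(x^p,t^p)\in\mathbb R^n\times\mathbb R$, $p=1,\dots,P$, be the training data. Throughout, $\phi$ is continuously differentiable on $[0,\infty)$ and $\epsilon>0$. Write $z=(w,c)\in\mathbb R^M\times\mathbb R^{Mn}$, $t=(t^1,\dots,t^P)^T$, and $\Phi(c)_{pi}=\phi(\|x^p-c_i\|^2)$. The function to be minimized is

$$E(z)=\|\Phi(c)w-t\|^2+\epsilon\|z\|^2. \tag{2.1}$$

It is continuously differentiable and satisfies $E(z)\ge\epsilon\|z\|^2$.

We denote by $d_c(z)$ the vector obtained from $-\nabla E(z)$ by setting to zero all entries outside the block $c$. The vector $d_i(z)$ is defined in the same way for the block $c_i$. Each of these fields $d$ is continuous and satisfies

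$$\nabla E(z)^Td(z)=-\|d(z)\|^2. \tag{2.2}$$

All the algorithms start from an arbitrary $z^0$. Given $z^k=(w^k,c^k)$, iteration $k$ begins with

$$w^{k+1}=\arg\min_w E(w,c^k),\qquad y^k=(w^{k+1},c^k). \tag{2.3}$$

The minimizer exists and is unique because $E(\cdot,c^k)$ is a strictly convex quadratic. We put $\Delta_k=E(z^k)-E(z^{k+1})$. The following facts, proved in appendix A, are common to all the algorithms.

**Lemma 1.** *Let $\{z^k\}$ be an infinite sequence satisfying equation 2.3 and $E(z^{k+1})\le E(y^k)$ for all $k$. Then $\{z^k\}$ is bounded, $\{E(z^k)\}$ converges, $\Delta_k\to0$, and $\|w^{k+1}-w^k\|\to0$. Moreover, $\nabla_wE$ vanishes at all limit points of $\{z^k\}$.*

## 3 Two-Block Algorithms

The first scheme of BGS minimizes approximately over all the centers together.

**Algorithm 1**

*Data.* Positive numbers $\xi^k\to0$. For $k=0,1,\dots$:

*Step 1.* Obtain $w^{k+1}$ and $y^k$ from equation 2.3.

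*Step 2.* Find $c^{k+1}$ with $E(z^{k+1})\le E(y^k)$ and $\|\nabla_cE(z^{k+1})\|\le\xi^k$.

**Proposition 1.** *A sequence $\{z^k\}$ produced by algorithm 1 has limit points, all of them stationary for $E$, and the values $E(z^k)$ converge.*

The second scheme uses a line search. Suppose that a search along a field $d$ is run at the iterations $k$ in a set $S$, starting from points $q^k$ and returning steps $\alpha^k\ge0$. The resulting reductions are

$$r^k=E(q^k)-E\big(q^k+\alpha^kd(q^k)\big),\qquad k\in S.$$

In conditions 1 and 2, limits are taken along $S$, and the clauses about limits are void if $S$ is finite.

**Condition 1.** *All $r^k$ are nonnegative. If $r^k\to0$, then $d$ vanishes at every limit point of $\{q^k\}_{k\in S}$.*

**Algorithm 2**

For $k=0,1,\dots$:

*Step 1.* Obtain $w^{k+1}$ and $y^k$ from equation 2.3.

*Step 2.* Stop if $d_c(y^k)=0$. Otherwise obtain $\alpha^k$ from a search along $d_c$ that starts at $y^k$ and satisfies condition 1. Take any $c^{k+1}$ with $E(z^{k+1})\le E(y^k+\alpha^kd_c(y^k))$.

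**Proposition 2.** *If algorithm 2 does not stop, its iterates satisfy the conclusions of proposition 1.*

Both propositions are proved in appendix A.

## 4 The Block Decomposition Algorithm

The main scheme visits the centers one after another. The intermediate points of iteration $k$ are

$$y_i^k=(w^{k+1},c_1^{k+1},\dots,c_{i-1}^{k+1},c_i^k,\dots,c_M^k),\qquad i=1,\dots,M+1,$$

so that $y_1^k=y^k$ and $y_{M+1}^k=z^{k+1}$. The line search must now control the displacement as well.

**Condition 2.** *Condition 1 holds, and $r^k\to0$ also implies $\alpha^k\|d(q^k)\|\to0$.*

**Algorithm 3**

*Data.* For each $i$, a number $\tau_i>0$ and positive numbers $\xi_i^k\to0$. For $k=0,1,\dots$:

*Step 1.* Obtain $w^{k+1}$ and $y_1^k=y^k$ from equation 2.3.

*Step 2.* For $i=1,\dots,M$: if $\|\nabla_{c_i}E(y_1^k)\|\le\xi_i^k$, skip center $i$, that is, put $y_{i+1}^k=y_i^k$. Otherwise:

- a. Obtain $\alpha_i^k$ from a search along $d_i$ that starts at $y_i^k$, and put $v_i^k=y_i^k+\alpha_i^kd_i(y_i^k)$.
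- b. Take any point $u$ that agrees with $y_i^k$ outside the block $c_i$ and has $E(u)\le E(v_i^k)$. If $E(u)\le E(y_i^k)-\tau_i\|u-y_i^k\|^2$, put $y_{i+1}^k=u$. If not, put $y_{i+1}^k=v_i^k$.

The main result of BGS, together with their guarantee for the line search, is as follows.

**Proposition 3.** *Let $\{z^k\}$ be produced by algorithm 3, and suppose that the line search used for each center satisfies condition 2. This is always the case for algorithm LS of appendix C. Then:*

- *i. The sequence $\{z^k\}$ is bounded and hence has limit points.*
- *ii. The values $E(z^k)$ converge.*
- *iii. $\|w^{k+1}-w^k\|\to0$.*
- *iv. $\|c_i^{k+1}-c_i^k\|\to0$ for each $i$.*
- *v. $\nabla E(\bar z)=0$ at every limit point $\bar z$ of $\{z^k\}$.*

Assertions i through v are proved in appendix B. The claim about LS is proposition 5 in appendix C.

## 5 Conclusion

The convergence results of BGS follow from two elementary facts. The error is a strongly convex quadratic in the weights, and a continuous derivative that is negative at a point remains negative nearby. The second fact gives both the termination of LS and a local lower bound on its steps.

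All the freedom of the original algorithm is retained: the skipping of centers, the arbitrary candidate points, the arbitrary initial steps, and the variable expansion and contraction factors. As in BGS, the conclusion is the stationarity of limit points, and convergence of the whole sequence is not asserted.

## Appendix A

**Proof of Lemma 1.** We have $0\le E(z^{k+1})\le E(y^k)\le E(z^k)$. Hence the values $E(z^k)$ converge, $\Delta_k\to0$, and $\epsilon\|z^k\|^2\le E(z^0)$. Since $\nabla_wE(y^k)=0$, expanding the quadratic $E(\cdot,c^k)$ about $w^{k+1}$ gives

$$\Delta_k\ge E(z^k)-E(y^k)=\|\Phi(c^k)(w^k-w^{k+1})\|^2+\epsilon\|w^k-w^{k+1}\|^2 .$$

Thus $\|y^k-z^k\|=\|w^{k+1}-w^k\|\to0$. Every limit point of $\{z^k\}$ is therefore a limit point of $\{y^k\}$, and $\nabla_wE$ vanishes there by continuity. ∎

**Proof of Propositions 1 and 2.** Lemma 1 applies to both algorithms, so it remains to show that $\nabla_cE(\bar z)=0$ at a limit point $\bar z$. For algorithm 1 this follows from $\|\nabla_cE(z^{k+1})\|\le\xi^k\to0$. For algorithm 2 we have $0\le r^k\le\Delta_k\to0$, and $\bar z$ is a limit point of $\{y^k\}$, so it follows from condition 1. ∎

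## Appendix B

**Proof of Proposition 3.** Let $S_i$ be the set of iterations at which center $i$ is not skipped. For $k\in S_i$, both outcomes of step 2b give $E(y_{i+1}^k)\le E(v_i^k)\le E(y_i^k)$. So no update increases $E$. Lemma 1 yields assertions i through iii and shows that $\nabla_wE$ vanishes at limit points. Furthermore,

$$0\le E(y_i^k)-E(v_i^k)\le E(y_i^k)-E(y_{i+1}^k)\le\Delta_k\qquad(k\in S_i).$$

Since $\Delta_k\to0$, the conclusions of condition 2 hold along $S_i$ whenever this set is infinite.

Center $i$ does not move when $k\notin S_i$. When $k\in S_i$, step 2b gives

$$\|c_i^{k+1}-c_i^k\|\le\max\Big\{\alpha_i^k\|d_i(y_i^k)\|,\ \sqrt{\Delta_k/\tau_i}\Big\}.$$

This proves assertion iv.

Now let $z^k\to\bar z$ along an infinite set $K$, and fix $i$. By assertions iii and iv, both $y_1^k$ and $y_i^k$ tend to $\bar z$ along $K$. If $K\cap S_i$ is infinite, condition 2 gives $\nabla_{c_i}E(\bar z)=0$. If it is finite, then $\|\nabla_{c_i}E(y_1^k)\|\le\xi_i^k$ for all large $k\in K$, and again $\nabla_{c_i}E(\bar z)=0$. This proves assertion v. ∎

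## Appendix C

Let $d$ be one of the fields $d_c,d_1,\dots,d_M$. For a search starting at $y$, write $f(\alpha)=E(y+\alpha d(y))$, and call a step $\alpha$ *acceptable* if

$$f(\alpha)\le f(0)-\gamma^l\alpha^2\|d(y)\|^2. \tag{C.1}$$

The following is the line search of BGS. Its parameters may differ from block to block.

**Line Search Algorithm (LS)**

*Data.* $0<\gamma^l<\gamma^u$, $\ 1<\theta^l\le\theta^u$, $\ 0<\delta^l\le\delta^u<1$, $\ \bar\rho>0$.

If $d(y)=0$, return $0$. Otherwise choose any initial step $\alpha>0$ and perform one of the following.

*Contraction* (if the initial step is not acceptable). Multiply $\alpha$ by factors chosen in $[\delta^l,\delta^u]$ until it is acceptable. Return $\alpha$.

*Expansion* (if the initial step is acceptable). Choose $\theta\in[\theta^l,\theta^u]$. While $\alpha<\bar\rho$ and both inequalities

$$f(\alpha)<f(0)-\gamma^u\alpha^2\|d(y)\|^2,\qquad f(\theta\alpha)<\min\big\{f(\alpha),\ f(0)-\gamma^l(\theta\alpha)^2\|d(y)\|^2\big\} \tag{C.2}$$

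hold, replace $\alpha$ by $\theta\alpha$ and choose a new $\theta\in[\theta^l,\theta^u]$. Return $\alpha$.

**Proposition 4.** *Suppose that $d(\bar z)\ne0$. There are a neighborhood $U$ of $\bar z$ and a number $a>0$ such that LS, started at any $y\in U$, terminates with an acceptable step $\alpha\ge a$, whatever initial step and factors are chosen.*

**Proof.** Put $h_y(\alpha)=E(y+\alpha d(y))+\gamma^u\alpha^2\|d(y)\|^2$. The derivative

$$h_y'(\alpha)=\nabla E(y+\alpha d(y))^Td(y)+2\gamma^u\alpha\|d(y)\|^2$$

is continuous in $(y,\alpha)$. By equation 2.2, it equals $-\|d(\bar z)\|^2<0$ at $(\bar z,0)$. It is therefore negative on $U\times[0,T]$ for some neighborhood $U$ of $\bar z$ and some $T>0$.

Fix $y\in U$. Then $d(y)\neq0$ and $h_y$ is strictly decreasing on $[0,T]$. Hence $f$ is also strictly decreasing there, and

$$f(s)<f(0)-\gamma^us^2\|d(y)\|^2<f(0)-\gamma^ls^2\|d(y)\|^2\qquad(0<s\le T).$$

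So equation C.1 holds whenever $\alpha\le T$, and equation C.2 holds whenever $\theta\alpha\le T$.

A contraction therefore stops, since $\delta^u<1$. Its last rejected step exceeds $T$, so it returns an acceptable $\alpha>\delta^lT$.

An expansion stops because $\theta^l>1$ and the loop requires $\alpha<\bar\rho$. It passes only through acceptable steps, and it can stop only when $\alpha\ge\bar\rho$ or $\theta\alpha>T$.

The assertion follows with $a=\min\{\delta^lT,\ \bar\rho,\ T/\theta^u\}$. ∎

**Proposition 5.** *Algorithm LS terminates at every starting point. It satisfies condition 2, and hence condition 1, along every sequence $\{q^k\}$ of starting points.*

**Proof.** If $d(y)=0$, LS returns the acceptable step $0$. Otherwise it returns an acceptable step by proposition 4 with $\bar z=y$. Thus

$$r^k\ge\gamma^l\big(\alpha^k\|d(q^k)\|\big)^2\ge0 .$$

Suppose that $r^k\to0$. Then $\alpha^k\|d(q^k)\|\to0$. If a subsequence of $\{q^k\}$ converged to a point $\bar z$ with $d(\bar z)\ne0$, proposition 4 would give $\liminf\alpha^k\|d(q^k)\|\ge a\|d(\bar z)\|>0$ along that subsequence. Hence $d$ vanishes at every limit point. ∎
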